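# Complete invariants for the elimination of variables in Boolean networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination of variables preserves the fixed points of a Boolean network. We prove that it preserves nothing else: up to renaming of variables, two networks are reductions of a single network if and only if they have the same number of fixed points. We then classify networks under eliminations that preserve trap spaces. Two networks are diagram-preserving reductions of a single network if and only if their succession diagrams, with the fixed points marked, are isomorphic. Two locally monotone networks are linked by sign-coherent eliminations and insertions if and only if their four-valued fixed points form isomorphic lattices with involution. Each theorem has a version in which some variables are protected, to serve for interventions and readouts.

When the protected variables are the targets of an intervention together with output variables defining a phenotype, we obtain two results on control. We characterize the attractor-control strategies that lift from a network to all its diagram-preserving expansions. We also show that a strategy works throughout an equivalence class of the second or third kind exactly when it works by value propagation. Both results cover the synchronous, asynchronous and general asynchronous updates.

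## 1 Introduction

A Boolean model of a biological system represents some species explicitly and absorbs the others into its update functions. Variable elimination formalizes this choice: a component that does not regulate itself is removed, and its update function is substituted in the functions of its targets (Naldi et al., 2011; Veliz-Cuba, 2011). It is used both to make large models tractable and to relate models written at different levels of detail. In either use, one needs to know which conclusions survive it.

So far this has been studied one property at a time. Fixed points survive. The number of asynchronous attractors can change even when the eliminated component has one regulator and one target (Schwieger and Tonello, 2023), and attractors can appear outside the minimal trap spaces (Pastva et al., 2024). Gadouleau et al. (2016) proved that the order of elimination within an acyclic set is irrelevant, and that little can be said in general about the reduced interaction graph.

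Our starting point is the work of Tonello and Paulevé (2024). They showed that minimal trap spaces are preserved by the elimination of a *mediator*, a component that shares no regulator with its targets. They also compared three notions of phenotype control. Control by value propagation and control of minimal trap spaces behave well for mediators, while attractor control has counterexamples under all three update schemes they consider. They left open what else is preserved in the global structure of trap spaces.

Here we determine all the properties that are preserved, for three types of elimination (Table 1). For unrestricted elimination, the number of fixed points is the only invariant. In fact, any two networks with the same number of fixed points arise from one network by two different choices of variables to eliminate (Theorem 3.1). For *hazard-free* eliminations, which commute with value propagation and include those of mediators, the complete invariant is the succession diagram with its fixed points marked (Theorem 3.2). For locally monotone networks we consider a structural condition, *coherence*: the eliminated component is not the middle vertex of an incoherent feed-forward loop. The complete invariant is then a finite lattice with an involution (Theorem 3.3), and every such lattice occurs (Proposition 3.13).

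| Eliminations | Networks | Complete invariant | Equivalent networks are linked by | Theorem |
|---|---|---|---|---|
| all | all | number of fixed points | a common expansion | 3.1 |
| hazard-free | all | marked succession diagram | a common diagram-preserving expansion | 3.2 |
| coherent | locally monotone | lattice of four-valued fixed points, with involution | a chain of eliminations and insertions | 3.3 |

*Table 1: The classification when every component may be eliminated. When some components are protected, the invariants carry labels.*

We then turn to control, protecting only the targets of the intervention and the outputs on which the phenotype is read. We give a condition on a reduced network that is necessary and sufficient for an attractor-control strategy to work in all its diagram-preserving expansions (Theorem 4.2). Sufficiency holds for any set of protected components, and applies in particular to the removal of mediators. Finally, we use the classification to describe attractor control across a hazard-free or coherent equivalence class (Theorem 4.4). A strategy works in every member of the class exactly when it works by value propagation. It works in some member exactly when every minimal trap space of the controlled network meets the phenotype. Every instance between these two extremes therefore yields a counterexample to the preservation of attractor control.

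Several tools come from other areas. Hazards and consensus terms go back to Huffman (1957) and Eichelberger (1965). The four-valued logic is that of Belnap (1977), and for locally monotone networks it amounts to the doubling of variables used for monotone systems (Enciso et al., 2006). Ordered sets with an involution are the duals of De Morgan algebras (Cornish and Fowler, 1977). Characterizing a semantics by its invariance under substitution is an idea from logic programming (Brass and Dix, 1999). The main difficulty is that elimination keeps exactly one equation per variable, so redundant equations cannot be added along the way. In this respect the problem resembles the one posed for group presentations by Andrews and Curtis (1965).

## 2 Definitions and background

Let $\mathbb B=\{0,1\}$. A network on a finite, possibly empty, set $V$ of components is a map $f\colon\mathbb B^V\to\mathbb B^V$. Its interaction graph has a positive (negative) edge $j\to i$ if raising $x_j$ raises (lowers) $f_i$ at some state. We then call $j$ a regulator of $i$, and $i$ a target of $j$. The network is *locally monotone* if no pair $(j,i)$ carries edges of both signs.

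### 2.1 Update schemes and trap spaces

A transition from a state $x$ flips a nonempty set of components $i$ with $f_i(x)\ne x_i$. It flips one of them in the asynchronous dynamics (AD), all of them in the synchronous dynamics (SD), and any nonempty subset in the general asynchronous dynamics (GD). A *trap set* is a nonempty set of states that no transition leaves. An *attractor* is a minimal trap set.

Subspaces of $\mathbb B^V$ are written as elements of $\Sigma^V$, with $\Sigma=\{0,1,\star\}$. The smallest subspace containing $f(T)$ is denoted by $\Phi_f(T)$. A subspace $T$ is a *trap space* if $\Phi_f(T)\subseteq T$, and is *percolated* if $\Phi_f(T)=T$.

Iterating $\Phi_f$ on a trap space $T$ gives a percolated trap space, which is reachable from every state of $T$ in each dynamics. In particular, the minimal trap spaces are the minimal percolated ones. Starting from $\mathbb B^V$ gives the largest percolated trap space $\phi(f)$. The percolated trap spaces, ordered by inclusion, form the *succession diagram* (Zañudo and Albert, 2015; we follow the definition of Pastva et al., 2026).

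### 2.2 Reduction and control

Fix a set $W$ of *protected* components, possibly empty. They belong to every network considered and are never eliminated. The other components are *internal*. We identify networks that differ only in the names of internal components.

Suppose that $v$ is internal and $f_v$ does not depend on $x_v$. For $x\in\mathbb B^{V\setminus\{v\}}$ set $\sigma(x)=(x,f_v(x))$. The *elimination* of $v$ gives the network $\rho(f)$ with
$$\rho(f)_i=f_i\circ\sigma\qquad(i\ne v).$$
The reverse operation is an *insertion*. If a possibly empty sequence of eliminations leads from $h$ to $f$, we say that $h$ *reduces* to $f$, or is an *expansion* of $f$.

Interventions $S$ and phenotypes $P$ are elements of $\Sigma^W$, regarded as subspaces in which all internal components are free. The controlled network $f^S$ is obtained by replacing $f_i$ with the constant $S_i$ for each $i$ fixed in $S$. The intervention $S$ is

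- an *attractor-control strategy* for $(f,P)$ under a dynamics D if all attractors of $\mathrm D(f^S)$ lie in $P$;
- an *MTS-control strategy* if all minimal trap spaces of $f^S$ lie in $P$;
- a *control strategy by value propagation* if $\phi(f^S)\subseteq P$.

The last property implies the other two. We use the following known facts (Tonello and Paulevé, 2024, Section 2.3, Proposition 2.6 and Lemma 3.5).

- **(R1)** $\sigma$ maps the fixed points of $\rho(f)$ bijectively to those of $f$.
- **(R2)** $\rho(f^S)=\rho(f)^S$.
- **(R3)** For $\mathrm D\in\{\mathrm{AD},\mathrm{GD}\}$, the projection of a trap set $A$ of $\mathrm D(f)$ is a trap set of $\mathrm D(\rho(f))$, and $\sigma$ maps this projection into $A$.

### 2.3 Diagrams and lattices

**Definition 2.1.** The *diagram* of $f$ is the set
$$\mathcal T(f)=\{T\in\Sigma^V:\ \Phi_f(T)_i=T_i\text{ for all internal }i\}.$$
The *label* of $T$ is $(T_W,\Phi_f(T)_W)$. An isomorphism of diagrams is a bijection that preserves, in both directions, inclusion, labels, and the property of being a single state.

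For $W=\emptyset$ this is the succession diagram with its fixed points marked. In general, the percolated trap spaces of $f^S$ are the $T\in\mathcal T(f)$ with $T_w=S_w$ for $w$ fixed in $S$ and $T_w=\Phi_f(T)_w$ for the other $w\in W$. They are recognized by their labels, so the diagram determines all MTS-control strategies and all strategies by value propagation.

We call a subspace $T$ *internally closed* if $\Phi_f(T)_i\subseteq T_i$ for all internal $i$.

The second invariant needs a fourth value. Let $\Omega=\mathbb B^2$, with elements $a=(a^-,a^+)$ named
$$0=(0,0),\qquad 1=(1,1),\qquad \star=(0,1),\qquad \bot=(1,0).$$
Define $\wedge$ and $\vee$ coordinatewise, and set $\neg a=(\neg a^+,\neg a^-)$. These operations satisfy the distributive lattice laws and De Morgan's laws. We also write $\bar a$ for $\neg a$, and often omit $\wedge$.

Order $\Omega$ by $a\sqsubseteq b$ if $a^-\ge b^-$ and $a^+\le b^+$. Thus $\bot$ is least, $\star$ is greatest, and on $\Sigma$ the order is inclusion. Joins and meets for this order are written $\sqcup$ and $\sqcap$. The *dual* of $a$ is $a^\circ=(a^+,a^-)$. Duality reverses the order, while $\wedge,\vee,\neg$ preserve the order and commute with duality.

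All of this extends coordinatewise to $\Omega^V$. The states are the points with $x^\circ=x$, and the subspaces are the points with $x^\circ\sqsubseteq x$.

If $f$ is locally monotone, $f_i$ has a formula built with $\wedge,\vee,0,1$ from literals in which no variable occurs with both polarities. Evaluating it on $\Omega^V$ defines $\hat f_i$. The choice of formula is immaterial. Indeed, $\hat f_i(x)^+$ is the value of $f_i$ when positive regulators $j$ take the value $x_j^+$ and negative ones the value $x_j^-$, and symmetrically for $\hat f_i(x)^-$. This also shows that $\hat f=\Phi_f$ on $\Sigma^V$.

**Definition 2.2.** The *lattice* of a locally monotone network $f$ is
$$\mathcal L(f)=\{x\in\Omega^V:\ \hat f_i(x)=x_i\text{ for all internal }i\}.$$
The label of $x$ is $(x_W,\hat f(x)_W)$. An isomorphism is an order isomorphism that preserves duals and labels.

It is a lattice by Tarski's fixed point theorem.

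### 2.4 Types of elimination

For a subspace $T$ on $V\setminus\{v\}$, set $\sigma(T)=(T,\Phi_f(T,\star)_v)$. This subspace contains $\sigma(x)$ for all $x\in T$, so
$$\Phi_{\rho(f)}(T)_i\subseteq\Phi_f(\sigma(T))_i\qquad(i\ne v).\tag{1}$$
The elimination is *exact at* $T$ if equality holds for all $i\neq v$.

**Definition 2.3.** The elimination of $v$ is

- *hazard-free* if it is exact at every subspace;
- *weakly hazard-free* if it is exact at every subspace that is internally closed for $\rho(f)$;
- *coherent* if $f$ is locally monotone and, whenever $j\to v$, $v\to i$ and $j\to i$ are edges (possibly with $j=i$), the sign of the third is the product of the signs of the first two.

An expansion $h$ of $f$ is *diagram-preserving* if projection is an isomorphism $\mathcal T(h)\to\mathcal T(f)$.

If $v$ is a mediator and $i$ is a target of $v$, then $f_v$ and $f_i$ depend on disjoint sets of variables. The elimination of a mediator is therefore hazard-free. It is also coherent when $f$ is locally monotone.

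We write $\approx_2$, $\approx_3$ and $\approx_4$ for the equivalence relations generated by all, by hazard-free and by coherent eliminations, respectively. The index is the number of truth values needed to describe the invariant.

## 3 Classification of networks up to elimination

**Theorem 3.1.** *Two networks $f$ and $g$ have a common expansion if and only if, for all $S\in\Sigma^W$ and $u\in\mathbb B^W$, the networks $f^S$ and $g^S$ have the same number of fixed points $x$ with $x_W=u$. For $W=\emptyset$, the condition says that $f$ and $g$ have the same number of fixed points.*

**Theorem 3.2.** *For two networks $f$ and $g$, the following are equivalent:*

*(a) some network is a diagram-preserving expansion of both $f$ and $g$;*

*(b) $f\approx_3 g$;*

*(c) $\mathcal T(f)$ and $\mathcal T(g)$ are isomorphic.*

**Theorem 3.3.** *Two locally monotone networks satisfy $f\approx_4 g$ if and only if $\mathcal L(f)$ and $\mathcal L(g)$ are isomorphic.*

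**Example 3.4.** Take $W=\emptyset$, $f=(\bar x_1,\bar x_2)$ and $g=(\bar x_3)$. Neither network can be reduced, and in each the full space is the only trap space. With $\oplus$ denoting addition modulo 2, a common expansion is
$$h=\big(1\oplus x_2\oplus x_3,\ \ \bar x_2(1\oplus x_1\oplus x_3),\ \ x_1\oplus x_2\big).$$
Eliminating component 3 gives $f$. Eliminating component 1 makes the second function constant, and then eliminating component 2 gives $g$. However, $f\not\approx_4 g$, because $\mathcal L(f)=\{\bot,\star\}^2$ and $\mathcal L(g)=\{\bot,\star\}$.

We first prove invariance. We then translate networks into systems of four-valued equations, and show that such a system can be changed one point at a time without changing its equivalence class.

### 3.1 Invariance and common expansions

**Lemma 3.5.** *(i) If an elimination is weakly hazard-free, projection is an isomorphism $\mathcal T(f)\to\mathcal T(\rho(f))$.*

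*(ii) If it is coherent, then it is hazard-free, $\rho(f)$ is locally monotone, and projection is an isomorphism $\mathcal L(f)\to\mathcal L(\rho(f))$.*

*Proof.* (i) If $T\in\mathcal T(\rho(f))$, exactness at $T$ shows that $\sigma(T)$ lies in $\mathcal T(f)$ and has the same label. Conversely, the equation of $v$ shows that each element of $\mathcal T(f)$ has the form $\sigma(T)$. By (1), this $T$ is internally closed for $\rho(f)$, so exactness gives $T\in\mathcal T(\rho(f))$. Both $\sigma$ and the projection preserve inclusion and send states to states.

(ii) Write each $f_i$ with the literals $x_j$ for its positive regulators and $\bar x_j$ for its negative ones. Substitute the formula of $f_v$ for $x_v$ and apply De Morgan's laws. By coherence, no variable occurs with both polarities in the result. Hence $\rho(f)$ is locally monotone and
$$\widehat{\rho(f)}_i(x)=\hat f_i(x,\hat f_v(x)).$$
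On subspaces this is exactness. It also shows that $x\mapsto(x,\hat f_v(x))$ is an isomorphism $\mathcal L(\rho(f))\to\mathcal L(f)$, inverse to the projection. ∎

In particular, $\approx_4$ implies $\approx_3$, which implies $\approx_2$.

**Lemma 3.6.** *If $f\approx_2 g$, then $f$ and $g$ have a common expansion. If $f\approx_3 g$, they have a common diagram-preserving expansion.*

*Proof.* Suppose that $h^1$ and $h^2$ reduce to a network $e$ on $V$ by the elimination of single components $v_1\ne v_2$. Define $h$ on $V\cup\{v_1,v_2\}$ by
$$h_{v_1}=h^1_{v_1},\qquad h_{v_2}=h^2_{v_2},\qquad h_i=h^1_i\oplus h^2_i\oplus e_i\quad(i\in V).$$
Eliminating $v_2$ from $h$ gives $h^1$, and eliminating $v_1$ gives $h^2$.

We claim that the new eliminations are weakly hazard-free if the given ones are. Let $\sigma_1,\sigma_2$ be the maps of the given eliminations. Take $T^1$ internally closed for $h^1$, with projection $T$ on $V$. Then $\sigma_1(T)\subseteq T^1$, so by (1) we have $\Phi_e(T)_i\subseteq\Phi_{h^1}(T^1)_i$ for all $i\in V$. In particular, $T$ is internally closed for $e$.

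Exactness at $T^1$ needs to be checked only for those $i\in V$ such that $h^1_i$ is a constant $c$ on $T^1$. For such $i$ we have $e_i=c$ on $T$, and hence $h^2_i=c$ on $\sigma_2(T)$. So $h_i=c\oplus c\oplus c=c$ on the subspace $(T^1,\sigma_2(T)_{v_2})$, as required. The other elimination is symmetric.

Now use induction on the length of a chain from $f$ to $g$. Suppose that $h$ reduces to $f$ and to $e$, and that $e'$ is the next network of the chain. If $e$ reduces to $e'$, so does $h$. If $e'$ reduces to $e$, apply the construction repeatedly along the sequence from $h$ to $e$, starting at $e$. This gives an expansion of both $h$ and $e'$. If the chain is hazard-free, all the eliminations produced are weakly hazard-free, and Lemma 3.5(i) applies. ∎

### 3.2 Four-valued systems

Define three subsets of $\Omega^V$:
$$X_2=\mathbb B^V,\qquad X_3=\Sigma^V\cup(\Sigma^V)^\circ,\qquad X_4=\Omega^V.$$
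Thus $X_3$ consists of the points that are comparable with their duals.

Let $Z\subseteq\Omega^V$ be closed under duality. A map $Z\to\Omega^{V'}$ is *admissible* if it preserves $\sqsubseteq$ and commutes with duality. Admissible maps send points of $X_k$ to points of the corresponding set $X_k$ for $V'$.

An admissible map $a\colon Z\to\Omega$ satisfies $a(x)^-=a(x^\circ)^+$. It is therefore determined by the up-set $\{x:a(x)^+=1\}$, and every up-set of $Z$ arises in this way. For $z\in\Omega^V$ set
$$m_z(x)=\bigwedge_{z_j^+=1}x_j\ \wedge\bigwedge_{z_j^-=0}\bar x_j .$$
Then $m_z(x)^+=1$ exactly when $z\sqsubseteq x$. Taking the disjunction of the $m_z$ over the up-set of $a$ gives the following standard fact.

**Lemma 3.7.** *Every admissible map $Z\to\Omega$ is given by a formula, and so extends to an admissible map on $\Omega^V$.*

A *system* on $V$ is an admissible map $F\colon\Omega^V\to\Omega^V$. A *presentation* of $F$ is a Boolean network whose components are those of $V$ together with internal *literal components*, such that:

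- each literal component has update function $x_j$ or $\bar x_j$ for some $j\in V$, and is assigned to one $i\in V$;
- the function of $i\in V$ is a formula in $\wedge,\vee,0,1$ and the literal components assigned to $i$;
- replacing these components by their literals gives a formula for $F_i$ on $\Omega^V$.

Presentations exist by Lemma 3.7, and they are locally monotone. We write $F\approx_k G$ if presentations of $F$ and $G$ are related by $\approx_k$. Part (i) of the next lemma shows that the choice of presentations does not matter.

**Lemma 3.8.** *(i) Any two presentations of a system are $\approx_4$-equivalent. A locally monotone network $f$ is $\approx_4$-equivalent to the presentations of $\hat f$.*

*(ii) Suppose that $v$ is internal and $F_v$ does not depend on $x_v$. Then $F$ is $\approx_4$-equivalent to the system obtained by substituting $F_v$ for $x_v$ and removing $v$.*

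*(iii) Every network is $\approx_3$-equivalent to a locally monotone network.*

*Proof.* Two operations on locally monotone networks preserve the $\approx_4$-class.

*Merging.* Let internal components $a,b$ have the same function $\psi$, independent of $x_a$ and $x_b$, and let them regulate each common target with the same sign. Insert a mediator $m$ with function $\psi$, giving $a$ and $b$ the function $x_m$. The eliminations of $a$ and then $b$ are coherent, and replace the pair by one component. We call the reverse operation *splitting*.

*Complementing.* Let an internal component $a$ have function $\psi$, independent of $x_a$. Insert a mediator $m$ with function $\neg\psi$, giving $a$ the function $\bar x_m$. Then eliminate $a$, which is now a mediator.

(i) By inserting unused literal components and merging, we can assign to each $i$ exactly one component for each of the $2|V|$ literals. The bits $x_j^+$ and $(\bar x_j)^+$ vary independently on $\Omega^V$, so the function of $i$ is then determined by $F_i^+$. The resulting network depends only on $F$.

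For a locally monotone $f$, insert a component with function $x_j$ on each positive edge $j\to i$, and one with function $\bar x_j$ on each negative edge. These components are mediators, and the result presents $\hat f$.

(ii) Choose a presentation in which no literal component assigned to $v$ reads $x_v$. Let $A$ be the set of literal components assigned to $v$, let $\psi(x_A)$ be the function of $v$, and let $B$ be the set of literal components that read $x_v$.

Eliminate $v$, which is a mediator. Each $b\in B$ now has function $\psi$ or $\neg\psi$. Split the components of $A$ so that each $b$ reads its own copy of $A$, or eliminate them if $B$ is empty. If $b$ has function $\neg\psi$, complement all the components of its copy. By De Morgan's laws, each $b$ is now given by a formula without negations in its own literal components. The components of $B$ are mediators, and eliminating them leaves a presentation of the substituted system.

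(iii) Suppose that $j\to i$ carries both signs. Let $\psi_0,\psi_1$ be the restrictions of $f_i$ to $x_j=0$ and $x_j=1$. Insert a component $c$ with function $\bar x_j$, giving $i$ the function
$$x_j\psi_1\vee x_c\psi_0\vee\psi_0\psi_1.\tag{2}$$
The elimination of $c$ is exact at $T$ when $T_j\neq\star$, since $\sigma(T)$ then consists of the states $\sigma(x)$ with $x\in T$. It is also exact when $T_j=\star$, since at each state (2) equals $\psi_0$ or $\psi_1$.

The function (2) is increasing in $x_j$ and $x_c$, and retains any monotonicity of $f_i$ in the other variables. So the number of pairs carrying both signs decreases, and we can repeat. ∎

The next lemma allows one equation to be rewritten using the others.

**Lemma 3.9.** *Let $k\in\{2,3,4\}$, and let the systems $F$ and $G$ differ only in component $i$. Suppose that $F_i=G_i$ on*
$$Z=\{x\in X_k:\ F_j(x)=x_j\text{ for all internal }j\ne i\}.$$
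*Then $F\approx_k G$.*

*Proof.* The up-sets of $F_i$ and $G_i$ agree on $Z$. Each is obtained from their intersection by adding points outside $Z$ one at a time, always choosing a maximal missing point. We may therefore assume that the up-set of $G_i$ is that of $F_i$ together with one further point $z\notin Z$.

For an admissible $a\colon\Omega^V\to\Omega$, let $F[a]$ be the system obtained by replacing $F_i$ with $F_i\vee(m_z\wedge a)$. All points strictly above $z$ lie in the up-set of $F_i$. Hence $F[a]=G$ if $a(z)^+=1$, and $F[a]=F$ otherwise. It suffices to find $a,a'$ with $a(z)^+\ne a'(z)^+$ and $F[a]\approx_k F[a']$.

Suppose first that $F_j(z)\neq z_j$ for some internal $j\ne i$. One of the pairs $(a,a')=(x_j,F_j)$ and $(a,a')=(\bar x_j,\neg F_j)$ satisfies $a(z)^+\neq a'(z)^+$. Form a system with a new internal component $v$ whose function is $F_j$. Give $j$ the function $x_v$, and give $i$ the function $F_i\vee m_zx_v$ or $F_i\vee m_z\bar x_v$, respectively. Eliminating $v$ gives $F[a']$. Eliminating $j$ gives $F[a]$, with $j$ renamed $v$. So Lemma 3.8(ii) applies.

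Otherwise $z\notin X_k$, so $k\ne 4$. By Lemma 3.8(ii), we may let a new internal component $s$ compute $a$ or $a'$, and give $i$ the function $F_i\vee m_zx_s$. Choose presentations of these two systems that differ only in $s$ and the literal components assigned to it.

If $k=2$, some $z_j$ is $\star$ or $\bot$. Take $(a,a')=(x_j\bar x_j,\,0)$ in the first case and $(x_j\vee\bar x_j,\,1)$ in the second. Eliminating the literal components assigned to $s$ turns both presentations into the same network.

If $k=3$, there are $j,l$ with $z_j=\star$ and $z_l=\bot$. Take
$$a=x_j\bar x_l\vee\bar x_jx_l\vee x_l\bar x_l,\qquad a'=x_j\bar x_l\vee\bar x_jx_l\vee x_j\bar x_j.$$
Then $a(z)^+=0$ and $a'(z)^+=1$. Present $a$ with one component for each of its four literals, and eliminate the two mediators that copy $x_j$ and $x_l$. If $c$ and $d$ are the components for $\bar x_j$ and $\bar x_l$, the function of $s$ becomes
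$$x_jx_d\vee x_cx_l\vee x_lx_d.$$
This has the form (2), so the elimination of $c$ is hazard-free.

Eliminating $d$ next gives $s$ the function $x_j\oplus x_l$. This step is exact at $T$ when $T_l\ne\star$, as before. It is exact when $T_l=\star$ because $x_j\oplus x_l$ is then not constant on $T$. Exchanging $j$ and $l$, we reach the same network from $a'$ by hazard-free eliminations. ∎

In particular, two systems that agree on $X_k$ are $\approx_k$-equivalent.

### 3.3 Systems with isomorphic solutions

For a system $F$ with set of internal components $I$, put $\tilde F(x)=(x_W,F_I(x))$ and
$$\operatorname{Sol}_k(F)=\{x\in X_k:\ \tilde F(x)=x\}.$$
The label of a solution $x$ is $(x_W,F_W(x))$.

Number the components and define the *weight*
$$\nu(x)=\sum_j2^j(x_j^+-x_j^-).$$
It is strictly increasing for $\sqsubseteq$, satisfies $\nu(x^\circ)=-\nu(x)$, and vanishes exactly on the states.

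Lemma 3.9 cannot change an equation at a point where that equation is the only one to fail. An additional component, acting as a switch, removes this obstacle.

**Lemma 3.10.** *Let $x\in X_k$. Let $F,G$ be systems with $F_W=G_W$ that agree on $X_k\setminus\{x,x^\circ\}$, and suppose that $x$ is a solution of neither. Assume that $x$ is a state, or that $\nu(x)>0$ and $\tilde F(x)\sqsubseteq\tilde G(x)$. Then $F\approx_kG$.*

*Proof.* For $z\in\Omega^V$ and $s\in\Omega$ define, componentwise,
$$E(z,s)=\bar sF(z)\vee sG(z)\vee F(z)G(z).$$
For $s=0,1,\star,\bot$ this equals $F(z)$, $G(z)$, $F(z)\sqcup G(z)$ and $F(z)\sqcap G(z)$, respectively.

Neither $\tilde F(x)\sqcup\tilde G(x)$ nor $\tilde F(x)\sqcap\tilde G(x)$ equals $x$. This is clear if the two values are comparable. Otherwise $x$ is a state and the two values are distinct states, so their join and meet are not states. Therefore, whatever the value of $s$, some equation $E_i(z,s)=z_i$ with $i\in I$ fails at $z=x$. By duality, the same holds at $z=x^\circ$.

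Define $e(z)=\star$ if $z\sqsupset x$, $e(z)=\bot$ if $z\sqsubset x^\circ$, and $e(z)=0$ otherwise. The first two cases are disjoint because $\nu(x)\ge0$, and $e(x)=0$. Let $e'$ agree with $e$, except that $e'(x)=1$ if $x$ is a state, and $e'(x)=\star$, $e'(x^\circ)=\bot$ if $\nu(x)>0$. Both maps are admissible.

Consider the two systems in which the components of $V$ have the functions $E$, and a new internal component $s$ has the function $e$ or $e'$. The maps $e$ and $e'$ differ only where another internal equation fails, so these systems are equivalent by Lemma 3.9. Eliminating $s$ gives systems that agree on $X_k$ with $F$ and with $G$, respectively. Lemmas 3.8(ii) and 3.9 complete the proof. ∎

**Lemma 3.11.** *Let $F,G$ be systems on $V$ with $\operatorname{Sol}_k(F)=\operatorname{Sol}_k(G)=L$ and $F_W=G_W$ on $L$. Then $F\approx_kG$.*

*Proof.* Applying Lemma 3.9 to each $i\in W$, we may assume that $F_W=G_W$. All systems below have these functions on $W$. By Lemmas 3.7 and 3.9, such a system is specified up to $\approx_k$ by an admissible map $X_k\to X_k$ that leaves the coordinates in $W$ unchanged.

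If $k=2$, every map on $X_k$ is admissible, and Lemma 3.10 changes $\tilde F$ into $\tilde G$ one state at a time. So let $k\in\{3,4\}$. We connect both $\tilde F$ and $\tilde G$ to a third map.

*Step 1: assembling admissible maps.* Let $Y=\{x\in X_k:\nu(x)\ge0\}$. For $k=3$ this is $\Sigma^V$. Call $q\colon Y\to X_k$ *balanced* if it preserves the order and
$$x^\circ\sqsubseteq y\ \Longrightarrow\ q(x)^\circ\sqsubseteq q(y)\qquad(x,y\in Y).$$
Suppose that $q$ is balanced and that a state $b(x)\sqsubseteq q(x)$ is given for each state $x$. Define
$$[q,b](x)=\begin{cases}q(x)&\text{if }\nu(x)>0,\\ b(x)&\text{if }\nu(x)=0,\\ q(x^\circ)^\circ&\text{if }\nu(x)<0.\end{cases}$$
This map commutes with duality. To see that it preserves the order, take $x\sqsubset y$. The case $\nu(x)\ge0$ follows because $q$ preserves the order, and the case $\nu(y)\le0$ is its dual. The case $\nu(x)<0<\nu(y)$ is the displayed implication. So $[q,b]$ is admissible.

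*Step 2: a retraction.* For $x\in Y$, let $t(x)$ be the least $t\in\Omega^V$ with $x\sqsubseteq t$ and $\tilde F(t)\sqsubseteq t$. It exists because such points are closed under $\sqcap$ and include $(x_W,\star\dots\star)$. Let $r(x)$ be the limit of the decreasing sequence $\tilde F^n(t(x))$.

The map $r$ preserves the order and the coordinates in $W$. Its values are fixed by $\tilde F$, and are subspaces when $k=3$, so they lie in $L$. Moreover $r(x)=x$ exactly when $x\in L$. If $x^\circ\sqsubseteq y$, then
$$t(x)^\circ\sqsubseteq x^\circ\sqsubseteq y\sqsubseteq t(y),$$
and applying $\tilde F^n$ gives $r(x)^\circ\sqsubseteq r(y)$. So $r$ is balanced.

For a state $x$, the point $r(x)$ is a subspace. Choose a state $b(x)$ in it, different from $x$ unless $x\in L$.

*Step 3: connecting to $[r,b]$.* Let $A$ be the restriction of $\tilde F$ or of $\tilde G$ to $X_k$, and put $q=A\sqcup r$ on $Y$. This map takes values in $X_k$, preserves the order and lies above $r$. It is therefore balanced.

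It fixes the points of $L\cap Y$ and no others. Indeed, if $q(x)=x$, then $r(x)\sqsubseteq x$, so
$$r(x)=A(r(x))\sqsubseteq A(x).$$
Hence $A(x)=q(x)=x$, and $x\in L$. Consequently the four admissible maps
$$A,\qquad[q,A],\qquad[q,b],\qquad[r,b]$$
all have $L$ as their set of fixed points. They also leave the coordinates in $W$ unchanged.

The middle two differ only on states. We pass between them one state at a time, through maps of the form $[q,b']$, using Lemma 3.10.

The first two maps, and likewise the last two, form a pair $M,M'$ that agree on states and satisfy $M\sqsubseteq M'$ where $\nu>0$. Replace the values of $M$ by those of $M'$, one pair $\{x,x^\circ\}$ at a time, in decreasing order of $\nu(x)>0$. An intermediate map $N$ equals $M'$ on $J\cup J^\circ$ and $M$ elsewhere, where $J$ is an up-set of points of positive weight.

To see that $N$ preserves the order, take $y\sqsubseteq z$. If $y\in J$ or $z\in J^\circ$, then $N=M'$ at both points. Otherwise
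$$N(y)\sqsubseteq M(y)\sqsubseteq M(z)\sqsubseteq N(z).$$
So $N$ is admissible. No value on $L$ needs to change, and Lemma 3.10 applies at every step. ∎

**Proposition 3.12.** *Let $k\in\{2,3,4\}$. If there is an order isomorphism $\alpha\colon\operatorname{Sol}_k(F)\to\operatorname{Sol}_k(G)$ that preserves duals and labels, then $F\approx_kG$.*

*Proof.* Take the sets $I,I'$ of internal components of $F,G$ to be disjoint. By Lemma 3.7, extend $x\mapsto\alpha(x)_{I'}$ to an admissible map on $\Omega^{W\cup I}$. Add the components of $I'$ to $F$, with this map as their functions. Symmetrically, add the components of $I$ to $G$ using $\alpha^{-1}$. By Lemma 3.8(ii), these additions do not change the equivalence classes.

Both new systems have the solution set $\{(x,\alpha(x)_{I'}):x\in\operatorname{Sol}_k(F)\}$, and their functions for $W$ agree on it. Apply Lemma 3.11. ∎

### 3.4 Proofs of the classification theorems

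*Proof of Theorem 3.3.* One direction is Lemma 3.5(ii). Since $\mathcal L(f)=\operatorname{Sol}_4(\hat f)$, the other follows from Proposition 3.12 and Lemma 3.8(i). ∎

*Proof of Theorem 3.2.* Statement (a) implies (c) by definition, and (b) implies (a) by Lemma 3.6.

Assume (c), with isomorphism $\alpha$. By Lemmas 3.8(iii) and 3.5(i), we may take $f$ and $g$ locally monotone. Then $\operatorname{Sol}_3(\hat f)=\mathcal T(f)\cup\mathcal T(f)^\circ$, and the two parts overlap exactly in the single states. So $\alpha(T^\circ)=\alpha(T)^\circ$ extends $\alpha$ to a bijection of the solution sets that preserves duals and labels.

It remains to check the order relations between the two parts. Let $T,U\in\mathcal T(f)$. We have $T\sqsubseteq U^\circ$ exactly when $T=U$ is a single state. We have $T^\circ\sqsubseteq U$ exactly when $T\cap U\ne\emptyset$. A nonempty intersection is internally closed, and propagating its internal coordinates gives an element of $\mathcal T(f)$ inside it. Thus $T^\circ\sqsubseteq U$ exactly when $T$ and $U$ have a common lower bound in $\mathcal T(f)$.

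Both conditions are preserved by $\alpha$ and $\alpha^{-1}$. Proposition 3.12 and Lemma 3.8(i) give (b). ∎

*Proof of Theorem 3.1.* The counts are invariant under elimination by (R1) and (R2), which proves necessity. For sufficiency we may therefore take $f$ and $g$ locally monotone, by Lemma 3.8(iii).

For $u\in\mathbb B^W$ and $J\subseteq W$, let $N_f(u,J)$ be the number of $x\in\operatorname{Sol}_2(\hat f)$ with $x_W=u$ and $\{w\in W:f_w(x)\ne u_w\}=J$. Let $S$ fix exactly the components of $K\subseteq W$, to their values in $u$. The number of fixed points of $f^S$ with $x_W=u$ is
$$\sum_{J\subseteq K}N_f(u,J).$$
Induction on $|K|$ gives $N_f=N_g$. So there is a label-preserving bijection $\operatorname{Sol}_2(\hat f)\to\operatorname{Sol}_2(\hat g)$. States are self-dual and pairwise incomparable, so Proposition 3.12 and Lemma 3.8(i) give $f\approx_2g$. Lemma 3.6 provides the common expansion. ∎

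**Proposition 3.13.** *For $W=\emptyset$, every finite lattice with an order-reversing involution is isomorphic to $\mathcal L(f)$ for some locally monotone $f$.*

*Proof.* Let $L$ be the lattice, with involution $\circ$, and take $V=L$. Define $\iota\colon L\to\Omega^V$ by letting $\iota(a)_c^+=1$ exactly when $c\le a$, and $\iota(a)_c^-=1$ exactly when $c\le a^\circ$. This is an order embedding that commutes with duality. Identify $L$ with its image.

Let $r(x)$ be the meet in $L$ of all $a\in L$ with $x\sqsubseteq a$. If $x^\circ\sqsubseteq y$, $x\sqsubseteq a$ and $y\sqsubseteq a'$, then $a^\circ\sqsubseteq a'$. Hence $r$ is balanced. With $b$ chosen as in Lemma 3.11, the system $[r,b]$ has solution set $L$. Take $f$ to be a presentation of it. ∎

**Remark 3.14.** Mediators alone do not suffice in Theorems 3.2 and 3.3. Substitution between functions of disjoint sets of variables commutes with multilinear extension. The elimination of a mediator therefore also preserves the fixed points of the multilinear extension in $[0,1]^V$. The network $(x_1x_2,\,x_1)$ has two such fixed points, and it reduces coherently to the network $(x_1)$, which has a continuum of them.

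## 4 Phenotype control and reduction

MTS-control and control by value propagation can be read from the diagram. Attractor control cannot, which leads to two questions.

**Question 1.** Which attractor-control strategies of a network work in all its diagram-preserving expansions?

**Question 2.** Which interventions work in every network, or in some network, of an equivalence class?

Fix $f$, $S$ and $P$. We protect only the components needed to state the control problem:

**(A)** $W$ is the disjoint union of the set $K$ of components fixed in $S$ and a set $O$ of *outputs*, which regulate no component of $f$. The phenotype $P$ fixes only components of $O$.

Any control problem can be put in this form by adding an output that copies each phenotype variable and choosing $W$ accordingly. Adding these outputs changes none of the three notions of control.

For a subspace $U$ that meets $S$, let $U[S]$ be obtained by setting the coordinates in $K$ to $S_K$ and freeing those in $O$. Since $f$ does not depend on the outputs, (A) gives
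$$U\text{ internally closed}\ \Longrightarrow\ U[S]\text{ is a trap space of }f^S,\ \text{ and }\ \Phi_f(U[S])\subseteq\Phi_f(U).\tag{3}$$

### 4.1 Lifting strategies from a reduced network

**Definition 4.1.** The intervention $S$ is an *escape strategy* for $(f,P)$ under D if, from every state $x\notin P$, there is a path in $\mathrm D(f^S)$ to a trap space of $f^S$ that does not contain $x$.

The condition holds, for example, if every attractor lies in a trap space contained in $P$. Such trap spaces are among those used for control by Cifuentes Fontanals et al. (2020).

**Theorem 4.2.** *Assume (A). The intervention $S$ is an attractor-control strategy under D for $(h,P)$, for every diagram-preserving expansion $h$ of $f$, if and only if*

*(i) for $\mathrm D\in\{\mathrm{AD},\mathrm{GD}\}$: $S$ is an escape strategy for $(f,P)$ under D;*

*(ii) for $\mathrm D=\mathrm{SD}$: $S$ is a control strategy by value propagation for $(f,P)$.*

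*The conditions are sufficient without (A).*

*Proof.* (i) *Sufficiency.* Let $A$ be an attractor of $\mathrm D(h^S)$, and let $\sigma$ be the composite of the maps of the eliminations from $h$ to $f$. By (R2) and (R3), the projection $A_V$ is a trap set of $\mathrm D(f^S)$, and $\sigma(A_V)\subseteq A$.

Suppose that $x\in A_V\setminus P$. There is a path from $x$ to a state $y$ of a trap space $T$ with $x\notin T$. Extending the path, we may take $T$ percolated. Since the diagram is preserved, $T$ is the projection of a trap space $T'$ of $h^S$. By (R3) we have $\sigma(y)\in T'$, and also $\sigma(y)\in A$. Hence $A\subseteq T'$, which gives $x\in T$, a contradiction.

*Necessity.* Suppose that the condition fails at $x\notin P$. Let $R$ be the set of states reachable from $x$, and let $T$ be the smallest trap space of $f^S$ containing $x$. Every trap space that meets $R$ contains $x$, and therefore contains $T$. In particular $T$ is percolated, and $R\subseteq T\subseteq S$.

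If $R$ contains a fixed point, that fixed point is $x$, and $S$ fails for $h=f$. Assume that $R$ contains no fixed point. We build an expansion in which the transitions of $R$ can be reversed.

Add internal components $m_j$, for $j\in V$, each copying component $j$. For each transition $\varepsilon$ of $\mathrm D(f^S)$ inside $R$, add an internal component $c_\varepsilon$. Write the states of the new network as $(y,m,c)$. The function of each $c_\varepsilon$ is $1$ exactly when $m\ne y$.

Call $(y,m,c)$ *special* if $c$ is the indicator vector of a single transition $\varepsilon=(y'\to y)$ ending at $y$. At such a state set $h_i=y'_i$ for all $i$ free in $T$. In all other cases set $h_i=f_i(y)$ for $i\in V$. Eliminating the $m_j$ makes the functions of the $c_\varepsilon$ zero, so $h$ reduces to $f$.

We check that the diagram is preserved. For $U\in\Sigma^V$, the equations of the new components have a unique solution $\iota(U)$ over $U$. Its $m$-part is $U$, and its $c$-part is zero if $U$ is a single state and free otherwise. Clearly $\Phi_f(U)\subseteq\Phi_h(\iota(U))_V$. So $U$ is internally closed for $f$ whenever $U\in\mathcal T(f)$ or $\iota(U)\in\mathcal T(h)$, and it suffices to prove equality for such $U$.

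Equality is clear if $U$ misses $R$. If $U$ meets $R$, then by (3) $U[S]$ is a trap space of $f^S$ meeting $R$, so it contains $T$. Thus $\Phi_f(U)_i\supseteq\Phi_f(T)_i=\star$ for all $i$ free in $T$. These are the only components of $V$ whose functions were modified, so equality holds.

Now consider the dynamics of $h^S$. At a special state, the $V$-part can only move from $y$ towards $y'$. It therefore becomes $y'$ or a successor of $y'$ in $\mathrm D(f^S)$. At other states the $V$-part follows $\mathrm D(f^S)$ or stays unchanged. Hence the states with $y\in R$ form a trap set. Let $A$ be an attractor inside it.

Starting anywhere in $A$, update $m$, then $c$, and then take a transition of $\mathrm D(f^S)$. This leads to a state with $m\ne y$. From any such state, any transition $\varepsilon=(y'\to y)$ inside $R$ can be reversed. First raise $c_\varepsilon$, then update $m$ to $y$, then lower all other components of $c$. The state is now special, and we can move to $y'$. Afterwards $m=y\ne y'$, so the procedure can be repeated. Following a path from $x$ backwards shows that $x\in A_V$. Hence $A\not\subseteq P$.

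(ii) Sufficiency holds because control by value propagation is determined by the diagram.

For necessity, suppose that $T=\phi(f^S)\not\subseteq P$, and let $J$ be the set of components free in $T$. If $J$ is empty, $T$ is a fixed point outside $P$. Otherwise add components $m_j$ copying $x_j$, for $j\in J$. For $i\in J$, set $h_i=\bar x_i$ when $x\in T$ and $m_j=\bar x_j$ for all $j\in J$. Leave the functions unchanged in all other cases. Then $h$ reduces to $f$.

A subspace $(U,U_J)$ contains a modified state only if $T\subseteq U$, and then $\Phi_f(U)_i=\star$ for all $i\in J$ already. So the diagram is preserved. Every state $(x,\neg x_J)$ with $x\in T$ lies on a cycle of length two of $\mathrm{SD}(h^S)$, and some of these states are outside $P$. ∎

**Example 4.3.** For AD and GD, escape control lies strictly between value propagation and the conjunction of attractor control and MTS-control. In both networks below no component is fixed by $S$, and $P$ requires the last component to be $0$.

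For $f=(\bar x_1,\,x_1x_2,\,x_2)$, the trap space $\star00$ is reachable from every state. So $S$ is an escape strategy, although $\phi(f)$ is the full space.

Next take the network of Tonello and Paulevé (2024, Figure 4(c)),
$$f_i=(x_i\vee x_{i+1})\,\bar x_{i+2}\qquad(i=1,2,3,\text{ indices modulo }3),\tag{4}$$
and add the output $f_4=x_1x_2x_3$. The attractors of (4) are $000$ and the cycle
$$100\to101\to001\to011\to010\to110\to100.$$
The output is $0$ on both, and $0000$ is the only minimal trap space. However, the only trap space reachable from $1001$ is the full space, so $S$ is not an escape strategy.

### 4.2 Control throughout an equivalence class

By Theorem 3.3, we can show that two locally monotone networks are equivalent just by comparing their lattices. This allows us to attach the cycle of (4) to any such network in which value propagation stops short of a fixed point.

**Theorem 4.4.** *Assume (A), and let D be AD, GD or SD. Let $k=3$, or let $k=4$ and $f$ be locally monotone.*

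*(i) $S$ is an attractor-control strategy under D for $(g,P)$ for every $g\approx_kf$ if and only if $S$ is a control strategy by value propagation for $(f,P)$.*

*(ii) $S$ is an attractor-control strategy under D for $(g,P)$ for some $g\approx_kf$ if and only if every minimal trap space of $f^S$ intersects $P$.*

*Proof.* Both conditions on $f$ are determined by the diagram, so they are invariant under $\approx_k$. Value propagation implies attractor control. Attractor control implies that every minimal trap space meets $P$, since each contains an attractor. This proves one direction of each statement.

For the converses we may assume that $f$ is locally monotone, because the construction of Lemma 3.8(iii) preserves (A). It is then enough to find a suitable $g\approx_4f$. Let $e(x)$ be the conjunction of the literals that define $S$. On $\Omega^V$ we have $e(x)^+=1$ exactly when $S_K\sqsubseteq x_K$.

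(i) Suppose that $T=\phi(f^S)\not\subseteq P$. There are an output $p$ fixed in $P$ and a state $a\in T$ with $f_p(a)\ne P_p$. Let $J$ be the set of internal components free in $T$. If $J$ is empty, $T$ is a fixed point outside $P$, and we take $g=f$.

Otherwise add internal components $m_j$ copying $x_j$, for $j\in J$, and put $c=\bigwedge_{j\in J}x_j\bar m_j$. Add three internal components $r_1,r_2,r_3$ with functions
$$g_{r_i}=e\wedge(r_i\vee r_{i+1}\vee c)\wedge\bar r_{i+2}\qquad(\text{indices modulo }3).$$
For $j\in J$ set
$$g_j=(f_j\vee r_1)\wedge\bar r_2\ \text{ if }a_j=1,\qquad g_j=(f_j\wedge\bar r_1)\vee r_2\ \text{ if }a_j=0.$$
Leave the other functions unchanged. The network $g$ is locally monotone. When $r$ is $000$, $\star\star\star$ or $\bot\bot\bot$, the value of $\hat g_j$ is $\hat f_j$, $\star$ or $\bot$, respectively.

*The strategy fails for $g$.* If $x\in S$ and $r\ne000$, the function of $r_i$ equals $\bar r_{i+2}$. So the states with $x\in T$ and $r$ on the cycle of Example 4.3 form a trap set of $g^S$ in each dynamics. Any attractor inside it contains a state with $r=100$. From there $x_J$ can be updated to $a_J$, and then $x_p$ to $f_p(a)$. In SD these updates take place in the next two steps. The attractor is therefore not contained in $P$.

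*The lattice is unchanged.* In an element of $\mathcal L(g)$ we have $m=x_J$. Then $c=\star$ if $x_j=\star$ for all $j\in J$, $c=\bot$ if $x_j=\bot$ for all $j\in J$, and $c=0$ otherwise. Put $\gamma=e\wedge c\in\{0,\star,\bot\}$. We claim that $r=(\gamma,\gamma,\gamma)$. The equations for $r$ read
$$r_i^\pm=e^\pm\wedge(r_i^\pm\vee r_{i+1}^\pm\vee c^\pm)\wedge\neg r_{i+2}^\mp.$$
If $r_i^+=1$, then $r_{i+1}^-=r_{i+2}^-=0$, and the same holds with the signs exchanged. So if $r^+$ and $r^-$ are both nonzero, they equal the same unit vector, say the $i$-th. The equation for $r_{i-1}^+$ then gives $r_{i-1}^+=1$, a contradiction.

Up to duality we may thus assume that $r^-=0$. If $r^+=0$, the equations give $\gamma=0$. If $r^+\ne0$, then $e^+=1$, and $r_{i+1}^+=1$ forces $r_i^+=1$, so $r=\star\star\star$. This forces $x_j=\star$ for all $j\in J$, and so $\gamma=\star$. The claim follows. Conversely, $m=x_J$ and $r=(\gamma,\gamma,\gamma)$ solve the equations of the new components for every $x$.

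It remains to show that, with these values, $\hat g_j=\hat f_j(x)$ for $j\in J$ whenever $x$ satisfies the equations of the internal components outside $J$. This is clear for $\gamma=0$, and the case $\gamma=\bot$ is dual to the case $\gamma=\star$.

Let $\gamma=\star$, so that $S_K\sqsubseteq x_K$ and $x_j=\star$ for $j\in J$. Ignore the coordinates in $O$, on which $\hat f$ does not depend. Put $T^n=\Phi_{f^S}^n(\star\dots\star)$. We show by induction that $(T^n)^\circ\sqsubseteq x$. This is clear for $n=0$, and for all $n$ on the coordinates in $K\cup J$. For the other internal $i$,
$$(T^{n+1}_i)^\circ=\hat f_i((T^n)^\circ)\sqsubseteq\hat f_i(x)=x_i.$$
Thus $T^\circ\sqsubseteq x$, and $T\sqsubseteq x$ because $x_j=\star$ on $J$. It follows that $\hat f_j(x)\sqsupseteq\Phi_f(T)_j=\star$ for $j\in J$, as required.

Hence $x\mapsto(x,x_J,\gamma,\gamma,\gamma)$ is an isomorphism $\mathcal L(f)\to\mathcal L(g)$. By Theorem 3.3, $g\approx_4f$.

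(ii) Suppose that every minimal trap space of $f^S$ meets $P$. For each $j\in V\setminus O$ add internal components $y_j,z_j$, and add one further internal component $s$, with functions
$$g_{y_j}=x_j\vee z_j,\qquad g_{z_j}=x_j\wedge y_j,\qquad g_s=\neg e\vee\bigvee_{j\in V\setminus O}z_j\bar y_j.$$
Set $g_p=f_p\wedge s$ if $P_p=0$, and $g_p=f_p\vee\bar s$ if $P_p=1$. Leave the other functions unchanged. The network $g$ is locally monotone.

*The strategy works for $g$.* In each dynamics, the pair $(y_j,z_j)$ can leave the value $01$ but cannot enter it. Indeed, $z_j$ is stable at $00$ and $y_j$ is stable at $11$, while at $10$ the two changes require opposite values of $x_j$. So $z_j\bar y_j=0$ on every attractor of $g^S$. Since $e=1$ there, we get $s=0$, and then $x_p=P_p$ for all $p$ fixed in $P$.

*The lattice is unchanged.* By absorption, the equations of the new components have the unique solution
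$$y_j=z_j=x_j,\qquad s=\neg e\vee\bigvee_{j\in V\setminus O}x_j\bar x_j.$$
So projection is an order isomorphism $\mathcal L(g)\to\mathcal L(f)$ that preserves duals. For the labels, it suffices by duality to prove that $s^-=0$ implies $P_p\sqsubseteq\hat f_p(x)$, for $x\in\mathcal L(f)$ and $p$ fixed in $P$.

If $s^-=0$, then $S_K\sqsubseteq x_K$ and no coordinate of $x$ outside $O$ is $\bot$. Replacing $x_O$ by $\star\dots\star$ gives an internally closed subspace $U$ that meets $S$, with $\Phi_f(U)=\hat f(x)$. By (3), $U[S]$ contains a minimal trap space $T$ of $f^S$. This trap space is percolated and meets $P$, so
$$P_p\sqsubseteq T_p=\Phi_f(T)_p\sqsubseteq\hat f_p(x).$$
By Theorem 3.3, $g\approx_4f$. ∎

Part (i) gives a precise sense to the robustness of value propagation observed by Tonello and Paulevé (2024). Consider any criterion that implies attractor control under one of the three updates and is invariant under hazard-free elimination. On instances satisfying (A), it can accept only strategies that already work by value propagation. For locally monotone networks, the same holds with coherent elimination.

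## 5 Conclusion

We have identified complete invariants for three types of variable elimination. Unrestricted elimination preserves only the fixed points under interventions on the protected components. Hazard-free elimination preserves exactly the labelled succession diagram. Coherent elimination of locally monotone networks preserves exactly the labelled lattice of four-valued fixed points with its involution.

When only intervention targets and outputs are protected, this also settles how attractor control depends on the level of detail of a model. Across a hazard-free or coherent class, success is guaranteed exactly by value propagation, and failure exactly by a minimal trap space disjoint from the phenotype. For passing from a reduced network to its diagram-preserving expansions under the two asynchronous updates, the exact requirement is the weaker escape condition, which can be checked on the reduced network alone.

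The networks and chains built in our proofs can be exponentially large or larger, and we have not tried to bound their size or their in-degrees. It would be useful to know how much of the classification persists for sparse networks. The equivalence generated by mediators alone is strictly finer than the ones classified here (Remark 3.14), and we leave its classification open.
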